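# Nested covers give the polynomial order of the probability of overfitting for VC classes at a fixed deviation

Claude

*Autonomous unpublished manuscript*

For $L$ objects and classifiers of VC dimension $d$, the union bound of Vapnik and Chervonenkis [1] can overstate the probability of overfitting by a factor $L^{\Omega(d)}$. For independent samples, Talagrand [2] sharpened the polynomial factor uniformly over all classes. The combinatorial approach [3, 4] seeks the right factor for one given set of classifiers. To this end Frey and Tolstikhin [5] split the set into clusters and replace each cluster by a symmetric superset that has an exact formula. Their work leaves open whether covers can always recover the right factor.

General results on maxima do not settle this. The Bernoulli theorem [6, 7] determines the expected deviation up to a constant factor. Expectation-threshold theorems [8, 9] lose at least a constant factor in the density or the threshold, also under a bound on the VC dimension [10]. Such a loss can change the probability by as much as the whole factor in question.

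This note shows that covers recover the factor when they are applied recursively. Let the train and test sizes be comparable, let the deviation $\varepsilon$ be fixed, and let all error rates lie in $[\varepsilon,1-\varepsilon]$. Then every set of VC dimension $d$ has a nested cover whose bound on the probability that some classifier overfits is accurate to a factor $(L/d)^{o(d)}$ as $L/d\to\infty$ (Theorem 3). The same accuracy holds for arbitrary $\varepsilon$ when the classifiers make $O(d\ln(L/d))$ errors (Theorem 2). In contrast, every one-level cover of the kind used in [5] can lose a factor $L^{d/8}$ (Theorem 7).

The proof borrows the extraction of spread subfamilies [11, 12], the second moment method for planted sets [13], the use of VC dimension in spread arguments [10], and ball growing [14]. A chain of subsets is known to determine the exponent in the Gaussian model of Bolthausen and Kistler [15], and a similar chain governs the recovery of planted subgraphs [16]. Those models have a product structure or a large symmetry group. Here inequality (10) replaces such structure.

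Let $\mathbb X$ be a set of $L$ objects. Identify a classifier $a$ with the set of objects on which it errs, and let $A$ be a nonempty set of classifiers. Write $n(a,U)=|a\cap U|$, $\nu(a,U)=n(a,U)/|U|$ and $\rho(a,b)=|a\triangle b|$. A *layer* consists of classifiers with the same $|a|$.

The train sample $X$ is a uniformly random $\ell$-subset of $\mathbb X$, and the test sample $\bar X=\mathbb X\setminus X$ has size $k=L-\ell$. Put $\delta(a,X)=\nu(a,\bar X)-\nu(a,X)$. The *probability of overfitting* of $A$ is

$$Q_\varepsilon(A)=\mathsf P\big[\max_{a\in A}\delta(a,X)\geqslant\varepsilon\big]=\mathsf P\big[\exists a\in A\colon n(a,X)\leqslant s_a\big],\qquad s_a=\Big\lfloor\frac{\ell}{L}(|a|-\varepsilon k)\Big\rfloor. \tag{1}$$

It bounds the probability of overfitting of every learning algorithm on $A$. If $A$ lies in one layer, it equals that of empirical risk minimisation (ERM).

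**Hypothesis 1.** *A number $\gamma\in(0,1/2]$ is fixed, $\gamma\leqslant\ell/L\leqslant1-\gamma$, and the VC dimension of $A$ is at most $d$, where $1\leqslant d\leqslant L$.*

Put $\lambda=\ln(eL/d)$. By Sauer's lemma [17], $A$ has at most $(eR/d)^d$ distinct restrictions to a set of at most $R$ objects, for any $R\geqslant d$. In particular $\ln|A|\leqslant d\lambda$. Also $\ln L\leqslant d\lambda$. The letter $C$ without indices denotes positive constants that depend only on $\gamma$.

Fix a *reference classifier* $c\subset\mathbb X$ and put $D_a=a\triangle c$. Define $\xi_x=[x\in X]$ for $x\in c$ and $\xi_x=[x\in\bar X]$ for $x\notin c$, where brackets denote an indicator. With $\xi(F)=\sum_{x\in F}\xi_x$,

$$n(a,X)=n(c,X)+|a\setminus c|-\xi(D_a). \tag{2}$$

Given integers $u_a$ and an integer shift $j$, call $a$ *bad* if $\xi(D_a)\geqslant u_a+j$. Let $Q(j)$ be the probability that some $a\in A$ is bad.

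**Definition 1.** *A nested cover of $A$ is a rooted tree whose leaves are the classifiers of $A$, with a kernel $F_v\subset\mathbb X$ at each vertex $v$. The root has kernel $\varnothing$, the leaf $a$ has kernel $D_a$, and the kernel of a vertex is contained in the kernels of its children.*

All classifiers below $v$ are correct on $F_v\cap c$ and err on $F_v\setminus c$. These two sets play the part of the protective and prohibitive sets of [5]. There they must fall entirely into $X$ and $\bar X$. Here $\xi(F_v)$ counts how many of their objects do so.

The *state* $\sigma_v$ is the list of the numbers $\xi(F_w)$ over the vertices $w$ on the path from the root to $v$. For any distribution of $\xi$, define functions of the states by

$$\hat Q_a=[a\text{ is bad}],\qquad \hat Q_v=\min\Big\{1,\ \sum_{w\text{ child of }v}\mathsf E\big(\hat Q_w\mid\sigma_v\big)\Big\}. \tag{3}$$

Let $\hat Q(j)$ be the value at the root. For a random split, each expectation in (3) is a sum of hypergeometric terms.

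**Theorem 1 (Nested bound).** *For every nested cover and every distribution of $\xi$, we have $Q(j)\leqslant\hat Q(j)$.*

*Proof.* Given $\sigma_v$, the probability that some leaf below $v$ is bad is at most $\hat Q_v$. This follows by induction from the leaves, using the union bound and the fact that the state of a child determines $\sigma_v$. ∎

**Theorem 2 (Accuracy within a ball).** *Assume Hypothesis 1, and let $\rho(a,c)\leqslant R$ for all $a\in A$, where $R$ is an integer with $d\leqslant R\leqslant\gamma L/20$. For any integers $u_a$ there is a nested cover of depth at most $C\sqrt{R/d}$ such that, for all $j$,*

$$\hat Q(j)\leqslant(1+\log_2|A|)\exp\Big(C\sqrt{dR\ln(eR/d)}+CR^2/L\Big)\,Q(j). \tag{4}$$

Take $c=\varnothing$ and $j=0$. For $u_a=|a|-s_a$, the theorem estimates $Q_\varepsilon(A)$. If $\varnothing\in A$, it also estimates the probability of overfitting of pessimistic ERM, which breaks ties in favour of larger $|a|$: put $u_a=|a|$ when $|a|\geqslant\varepsilon k$ and $u_a=R+1$ otherwise. For $R=O(d\lambda)$ the factor in (4) is $\exp O(d\sqrt{\lambda\ln2\lambda})$.

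For a general set, take a partition $A=A_1\sqcup\dots\sqcup A_t$. In each cluster choose a reference classifier $c_i\in A_i$ and a nested cover. Given $n(c_i,X)=s$, formula (2) shows that $a\in A_i$ overfits exactly when it is bad for $u_a=|a\setminus c_i|-s_a$ and $j=s$. Let $\hat Q_i(s)$ be the value of (3) under this conditional distribution. Theorem 1 gives

$$Q_\varepsilon(A)\leqslant\hat Q_\varepsilon:=\sum_{i=1}^t\sum_s\frac{C_{|c_i|}^{s}\,C_{L-|c_i|}^{\ell-s}}{C_L^\ell}\,\hat Q_i(s), \tag{5}$$

where $C_L^\ell$ is the binomial coefficient.

**Theorem 3 (Accuracy at a fixed deviation).** *Assume Hypothesis 1. Let $\varepsilon\geqslant\gamma$, and let $\varepsilon\leqslant\nu(a,\mathbb X)\leqslant1-\varepsilon$ for all $a\in A$. There are a partition of $A$ and nested covers of depth at most $C\lambda^{2/3}$ such that*

$$Q_\varepsilon(A)\leqslant\hat Q_\varepsilon\leqslant\exp\Big(Cd\,\lambda^{2/3}(\ln2\lambda)^{1/3}\Big)\,Q_\varepsilon(A). \tag{6}$$

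The same $\varepsilon$ stands on both sides of (6). For fixed $d$ and $\gamma$, the bound therefore gives the probability up to a factor $L^{o(1)}$.

Both theorems rest on a lemma about nearly independent variables. Let $\mathsf P_0$ be the product distribution with $\mathsf P_0[\xi_x=1]=p_x\in[\gamma,1-\gamma]$. Given $\Lambda\geqslant1$, call a distribution of $\xi$ *admissible* if, on every set of at most $2R$ objects, the probability of every pattern is between $\Lambda^{-1}$ and $\Lambda$ times its $\mathsf P_0$-probability.

**Lemma 4.** *Let $R\geqslant1$ be an integer and let $|D_a|\leqslant R$ for all $a\in A$. Suppose each $D_a$ has at most $T\leqslant2^R$ distinct traces $D_a\cap D_b$, $b\in A$. Put $\tau=\ln(2RT)$ and $r=\lceil\sqrt{R/\tau}\,\rceil$. For any integers $u_a$ there is a nested cover of depth at most $r+1$ such that, for all admissible distributions and all $j$,*

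$$\hat Q(j)\leqslant\Lambda^4(1+\log_2|A|)\,e^{C\sqrt{R\tau}}\,Q(j).$$

*Proof.* Since $\ln2\leqslant\tau\leqslant3R$, both $r\tau$ and $R/r$ are at most $C\sqrt{R\tau}$.

For $\beta\in[0,\infty]$ put
$$q_x(\beta)=\frac{p_x}{p_x+(1-p_x)e^{-\beta}}.$$
Let $y_x(\beta)$ be the Kullback–Leibler divergence of the Bernoulli distribution with mean $q_x(\beta)$ from the one with mean $p_x$. For finite $\beta$,

$$y_x=\beta q_x-\ln(1-p_x+p_xe^\beta),\qquad 0\leqslant y_x'=\beta q_x(1-q_x)\leqslant\beta e^{-\beta}/\gamma .$$

Write $q(\beta,F)$ and $y(\beta,F)$ for the sums over $x\in F$. Define $0=\beta_0<\dots<\beta_r=\infty$ by $\int_0^{\beta_i}\beta e^{-\beta}d\beta=i/r$. Then

$$y_x(\beta_i)-y_x(\beta_{i-1})\leqslant1/(\gamma r). \tag{7}$$

Let $A'$ be any nonempty subset of $A$. We build a tree that serves at least half of $A'$.

*Step 1: the clusters.* Each vertex $v$ receives a cluster $A_v$, whose members satisfy $F_v\subset D_a$. Let $\pi_v(G)$ be the fraction of $a\in A_v$ with $G\subset D_a$. The root has level $0$, cluster $A'$ and empty kernel.

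Let $v$ have level $i-1<r$, and start with $S=A_v$. While $|S|>|A_v|/(4r)$, choose $F\supset F_v$ that maximises
$$|\{a\in S\colon F\subset D_a\}|\cdot e^{y(\beta_i,F\setminus F_v)}.$$
Create a child $w$ with $F_w=F$ and $A_w=\{a\in S\colon F\subset D_a\}$, and remove $A_w$ from $S$. Comparing $F$ with $F\cup G$ and with $F_v$ gives

$$\pi_w(G)\leqslant e^{-y(\beta_i,G\setminus F_w)}\quad\text{for all }G\subset\mathbb X, \tag{8}$$

$$|A_w|\geqslant\frac{|A_v|}{4r}\,e^{-y(\beta_i,F_w\setminus F_v)}. \tag{9}$$

Inequality (8) also holds at the root, with $i=0$.

At least $3/4$ of $A'$ reaches level $r$. Attach these classifiers as leaves. For a leaf $a$ with ancestors $v_0,\dots,v_r$, split $D_a$ into the blocks $B_i=F_{v_i}\setminus F_{v_{i-1}}$ for $1\leqslant i\leqslant r$, and $B_{r+1}=D_a\setminus F_{v_r}$.

*Step 2: overlaps between branches.* Let $\mathcal K=\{D_b\cap D_{b'}\colon b,b'\in A'\}$. The intersection of a member of $\mathcal K$ with $D_a$ is an intersection of two traces on $D_a$. Hence each $D_a$ contains at most $T^2$ members of $\mathcal K$. Likewise, for each vertex $w$, the set $G\cap F_w$ takes at most $T^2$ values as $G$ ranges over $\mathcal K$.

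Put $W=8rT^4$. For a vertex $w$ of level $1,\dots,r$ with parent $v$, call $G\in\mathcal K$ *exceptional* if
$$\pi_v(G)>W\,\pi_v(G\cap F_w)\,\pi_w(G).$$
The fraction of $a\in A_w$ for which $D_a$ contains an exceptional set is at most

$$\sum_{G\text{ exceptional}}\pi_w(G)\leqslant\frac1W\sum_{G'}\frac1{\pi_v(G')}\sum_{G\in\mathcal K,\ G\supset G'}\pi_v(G)\leqslant\frac{T^4}{W}=\frac1{8r}.$$

Here $G'$ runs over the values of $G\cap F_w$ with $\pi_v(G')>0$. The inner sum is at most $T^2\pi_v(G')$, because it counts only classifiers with $G'\subset D_a$, each at most $T^2$ times.

Call a leaf $a$ *regular* if $D_a$ contains no set that is exceptional for one of $v_1,\dots,v_r$. At least $5/8$ of $A'$ is regular. For a regular $a$ and $G\in\mathcal K$ with $G\subset D_a$, inequality (8) at $v_{i-1}$ gives
$$\pi_{v_{i-1}}(G)\leqslant We^{-y(\beta_{i-1},G\cap B_i)}\pi_{v_i}(G).$$
Iterate this and apply (8) at $v_r$:

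$$\pi_{v_0}(G)\leqslant W^r\exp\Big(-\sum_{i=1}^{r+1}y(\beta_{i-1},G\cap B_i)\Big). \tag{10}$$

*Step 3: stopping.* Put $j_0=-\min_{a\in A}u_a$. For $j\leqslant j_0$ we have $Q(j)=1$, and for $j>j_0+R$ we have $\hat Q(j)=0$. So only $R$ shifts need attention, and for these $u_a+j\geqslant1$ for all $a$. Fix one of them and a number $\eta\in(0,1)$.

Say that a vertex $v$ of level $1,\dots,r$ *stops* if the value of its state has $\mathsf P_0$-probability at most $\eta|A_v|/|A'|$. It has at most $(R+1)^r$ states, and the clusters of one level are disjoint. So for every admissible distribution

$$\sum_v\mathsf P[v\text{ stops}]\leqslant\Lambda r(R+1)^r\eta. \tag{11}$$

Call a leaf $a$ *certified* if one of its ancestors stops whenever $a$ is bad. The next two steps show that many uncertified leaves force $Q(j)$ to be large.

*Step 4: a tilted distribution for an uncertified leaf.* Let $a$ be regular and uncertified. Take a value of $\xi$ for which $a$ is bad and no ancestor stops. Let $t_i$ be its sum over $B_i$, and put
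$$I_i=-\ln\mathsf P_0[\xi(B_i)=t_i],\qquad h=\ln(1/\eta)+r\ln(4r)>0.$$
By (9),

$$\sum_{i\leqslant m}I_i\leqslant h+\sum_{i\leqslant m}y(\beta_i,B_i),\qquad m=1,\dots,r. \tag{12}$$

Put $b_i=\max(\beta,\beta_i)$ for $i\leqslant r$, and $b_{r+1}=\infty$. The *excess* $\sum_{i\leqslant r}\big(y(b_i,B_i)-y(\beta_i,B_i)\big)$ is continuous and nondecreasing in $\beta$, and vanishes at $\beta=0$. If it never exceeds $h$, take $\beta=\infty$. Otherwise take $\beta\in(0,\infty)$ at which it equals $h$.

Let $\mathsf P_a$ be the product distribution with means $q_x(b_i)$ on $B_i$ and $p_x$ outside $D_a$. We claim that

$$\mathsf E_a\,\xi(D_a)\geqslant u_a+j. \tag{13}$$

For $\beta=\infty$ the left side is $|D_a|$, so (13) holds. Let $\beta$ be finite. For $i<r$, the exponential Markov inequality gives $I_i\geqslant y(b_i,B_i)+b_i\big(t_i-q(b_i,B_i)\big)$. Summation by parts, with $1/b_r=0$, yields

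$$\sum_{i<r}\big(t_i-q(b_i,B_i)\big)\leqslant\sum_{m<r}\Big(\frac1{b_m}-\frac1{b_{m+1}}\Big)\sum_{i\leqslant m}\big(I_i-y(b_i,B_i)\big).$$

The coefficients on the right are nonnegative. If the $m$-th is positive, then $\beta_{m+1}>\beta$, so the whole excess $h$ lies in the first $m$ blocks. The inner sum is then nonpositive by (12). On $B_r$ and $B_{r+1}$ all means equal one. Hence $\mathsf E_a\xi(D_a)\geqslant\sum_it_i\geqslant u_a+j$, which is (13).

Let $f_{a,G}$ be the density of $\mathsf P_a$ with respect to $\mathsf P_0$ on the coordinates in $G\subset D_a$, and put $Y_a(G)=\mathsf E_a\ln f_{a,G}$. By (7) and the choice of $\beta$,
$$Y_a(G)\leqslant\sum_{i=1}^{r+1}y(\beta_{i-1},G\cap B_i)+\frac{R}{\gamma r}+h.$$
Together with (10) this gives, for every trace $G=D_a\cap D_b$ with $b\in A'$,

$$\pi_{v_0}(G)\,e^{Y_a(G)}\leqslant\eta^{-1}e^{C\sqrt{R\tau}}. \tag{14}$$

*Step 5: the second moment.* The integer $\xi(D_a)$ lies in $[0,R]$, so (13) implies $\mathsf P_a[a\text{ is bad}]\geqslant1/R$.

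A one-coordinate density $f=f_{a,\{x\}}$ takes values in $[0,1/\gamma]$. Therefore $\mathsf E_a\ln^2f=\mathsf E_0f\ln^2f\leqslant C$. Taylor's formula then gives $\mathsf E_af^\theta\leqslant1+\theta\,\mathsf E_a\ln f+C\theta^2$ for $0<\theta\leqslant1$. Take $\theta=\sqrt{\tau/(3R)}$ and let $\Delta$ be a large enough multiple of $\sqrt{R\tau}$. Then

$$\mathsf P_a\big[\ln f_{a,G}>Y_a(G)+\Delta\big]\leqslant e^{CR\theta^2-\theta\Delta}\leqslant e^{-\tau}=\frac1{2RT}.$$

Let $E_a$ be the event that $a$ is bad and $\ln f_{a,G}\leqslant Y_a(G)+\Delta$ for all traces $G$ on $D_a$. It follows that $\mathsf P_a[E_a]\geqslant1/(2R)$.

Let $U$ be the set of regular uncertified leaves, and put
$$\alpha=\frac{|U|}{|A'|},\qquad Z=\frac1{|A'|}\sum_{a\in U}f_{a,D_a}[E_a].$$
Then $\mathsf E_0Z\geqslant\alpha/(2R)$. For $a,b\in U$ and $G=D_a\cap D_b$, the sets $D_a\setminus G$ and $D_b$ are disjoint, so

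$$\mathsf E_0\big(f_{a,D_a}[E_a]\,f_{b,D_b}[E_b]\big)\leqslant e^{Y_a(G)+\Delta}\,\mathsf E_0\big(f_{a,D_a\setminus G}\,f_{b,D_b}\big)=e^{Y_a(G)+\Delta}.$$

Group the classifiers $b$ by their trace on $D_a$ and use (14). This gives $\mathsf E_0Z^2\leqslant\alpha\eta^{-1}e^{C\sqrt{R\tau}}$.

Every term of $Z$ and $Z^2$ is nonnegative and depends on at most $2R$ coordinates. Also $Z>0$ implies that some classifier is bad. By the Cauchy–Schwarz inequality, every admissible distribution therefore satisfies

$$Q(j)\geqslant\alpha\eta/\Phi,\qquad\text{where }\Phi=\Lambda^3e^{C\sqrt{R\tau}}. \tag{15}$$

*Step 6: the whole cover.* Let $Q_*(j)$ be the infimum of $Q(j)$, for the full set $A$, over admissible distributions. Put $\eta_j=8R\Phi Q_*(j)$. If $Q_*(j)=0$, no classifier can be bad, so $\hat Q(j)=0$. If $\eta_j\geqslant1$, the lemma holds at $j$ because $\hat Q(j)\leqslant1$.

For each remaining shift use $\eta=\eta_j$, so that (15) gives $\alpha\leqslant1/(8R)$. Hence at least $5/8-1/8=1/2$ of $A'$ is certified for all these shifts at once. Keep the certified leaves and their ancestors, with the stopping rules unchanged.

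Start with $A'=A$ and repeat on the classifiers not yet kept. After at most $1+\log_2|A|$ rounds none remain. Identify the roots of the resulting trees to obtain a nested cover of $A$.

Whenever no proper ancestor of $v$ stops,
$$\hat Q_v\leqslant\sum_w\mathsf P[w\text{ stops}\mid\sigma_v],$$
where $w$ ranges over $v$ and its descendants. Indeed, if $v$ stops, the right side is at least one. If $v$ is a leaf, it is certified, so the left side is zero. Otherwise the inequality follows from (3) by induction. At the root, (11) now gives
$$\hat Q(j)\leqslant(1+\log_2|A|)\,\Lambda r(R+1)^r\eta_j,$$
which proves the lemma. ∎

**Lemma 5.** *Choose an $s$-subset of an $M$-set uniformly. Let $p\in[\gamma,1-\gamma]$, $|s-pM|\leqslant3R$ and $R\leqslant\gamma M/20$. On any set of at most $2R$ points, each pattern has the same probability as under independent selection with probability $p$, up to a factor $\exp(40R^2/(\gamma M))$ in either direction.*

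*Proof.* Reveal the points one at a time. Each conditional probability of selection has the form $(s-i)/(M-i')$ with $0\leqslant i\leqslant i'<2R$. It differs from $p$ by at most $10R/M\leqslant\gamma/2$. Each point thus changes the logarithm of the ratio by at most $20R/(\gamma M)$. ∎

*Proof of Theorem 2.* The sets $D_a$ have the same VC dimension as $A$. So Lemma 4 applies with $T=\min\{2^R,(eR/d)^d\}$, and $d\ln2\leqslant\tau\leqslant Cd\ln(eR/d)$. Take $p_x=\ell/L$ on $c$ and $p_x=k/L$ elsewhere. By Lemma 5 the random split is admissible with $\ln\Lambda=CR^2/L$. ∎

To pass to arbitrary sets we need that distant classifiers seldom overfit together. Let $O_a$ be the event $n(a,X)\leqslant s_a$. On the boundary of this event, the fractions of $a$ and of its complement that fall into $X$ are
$$p'_a=\frac{s_a}{|a|},\qquad p''_a=\frac{\ell-s_a}{L-|a|}.$$
Put $p=\ell/L$. Without the rounding in (1), they would equal $p-p\varepsilon k/|a|\geqslant p^2$ and $p+p\varepsilon k/(L-|a|)\leqslant1-(1-p)^2$, under the assumptions of Theorem 3. Hence, for $L\geqslant C$,

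$$\gamma^2/2\leqslant p'_a\leqslant p-\gamma^3,\qquad p\leqslant p''_a\leqslant1-\gamma^2/2. \tag{16}$$

**Lemma 6.** *Under the assumptions of Theorem 3, for $L\geqslant C$ and all $a,b\in A$,*
$$\mathsf P[O_a\cap O_b]\leqslant(L+1)^2e^{-\gamma^6\rho(a,b)/2}\sqrt{\mathsf P[O_a]\,\mathsf P[O_b]}.$$

*Proof.* Let $\mathsf P_0$ select objects into $X$ independently with probability $p$. Let $f_a$ be the density of independent selection with probability $p'_a$ on $a$ and $p''_a$ elsewhere. On $\ell$-subsets, $f_a$ is a decreasing function of $n(a,X)$. Let $\varphi_a$ be its value at $s_a$. Then
$$\mathsf P_0[|X|=\ell,\ O_a\cap O_b]\leqslant\frac{\mathsf E_0\sqrt{f_af_b}}{\sqrt{\varphi_a\varphi_b}}.$$
The numerator is a product of factors $\sqrt{qq'}+\sqrt{(1-q)(1-q')}\leqslant1-(q-q')^2/2$, where $q$ and $q'$ are the two selection probabilities of an object. By (16), $|q-q'|\geqslant\gamma^3$ on $a\triangle b$.

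A binomial distribution with an integer mean has its mode at the mean. Hence $\mathsf P_0[|X|=\ell,\ O_a]\geqslant(L+1)^{-2}/\varphi_a$, and likewise for $b$. Combine these estimates and divide by $\mathsf P_0[|X|=\ell]$. ∎

*Proof of Theorem 3.* If $\lambda$ is below a constant, use single classifiers as clusters. Then $\hat Q_\varepsilon\leqslant|A|\,Q_\varepsilon(A)\leqslant e^{Cd}Q_\varepsilon(A)$. So assume that $\lambda$, and hence $L$, is large.

By Lemma 6 there is an integer $R_0$ with $d\leqslant R_0\leqslant Cd\lambda$ such that $\mathsf P[O_a\cap O_b]\leqslant Q_\varepsilon(A)/|A|^2$ whenever $\rho(a,b)>R_0$. Put
$$g=\lambda^{2/3}(\ln2\lambda)^{1/3},\qquad K=e^{dg},\qquad R=\lceil R_0\lambda/g\rceil.$$

Build the partition in phases. At the start of a phase let $S$ consist of the classifiers that have no cluster yet. Pick $c\in S$ and put $S_i=\{a\in S\colon\rho(a,c)\leqslant iR_0\}$. Take the least $i\geqslant0$ with $|S_{i+1}|\leqslant K|S_i|$. Then $K^i\leqslant|A|$, so $iR_0\leqslant R$. Make $S_i$ a cluster with reference $c$, delete $S_{i+1}$ from $S$, and continue until $S$ is empty.

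Each phase assigns at least a fraction $1/K$ of the remaining classifiers, so there are at most $K\ln|A|+1$ phases. Clusters of one phase are more than $R_0$ apart. By the Bonferroni inequality their probabilities of overfitting sum to at most $2Q_\varepsilon(A)$. Therefore

$$\sum_{i=1}^tQ_\varepsilon(A_i)\leqslant2(K\ln|A|+1)\,Q_\varepsilon(A)\leqslant e^{Cdg}Q_\varepsilon(A). \tag{17}$$

Consider a cluster $A_i$ with reference $c$, and condition on $n(c,X)=s$. If $s\leqslant s_c$, then $c$ overfits, and the true conditional probability is $1\geqslant\hat Q_i(s)$. If $s>s_c+2R+1$, no member of the cluster overfits, and $\hat Q_i(s)=0$.

For the other values of $s$, the sets $X\cap c$ and $X\setminus c$ are independent uniform subsets of sets of size at least $\gamma L$. Since $R\leqslant Cd\lambda^2/g$ and $L=de^{\lambda-1}$, the ratio $R/L$ is small and $R^2/L\leqslant Cd$. Apply Lemma 5 and (16), with $\gamma^2/2$ in place of $\gamma$. All these conditional distributions are admissible, with $\ln\Lambda\leqslant Cd$, for one product distribution: $p_x=p'_c$ on $c$ and $p_x=1-p''_c$ elsewhere.

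Choose $T$ as in the proof of Theorem 2. Then $R\tau\leqslant Cd^2\lambda^2\ln(2\lambda)/g=Cd^2g^2$. Lemma 4 gives one nested cover, of depth at most $C\lambda^{2/3}$, for which $\hat Q_i(s)$ is at most $e^{Cdg}$ times the true conditional probability for every $s$. Sum over $s$ and $i$, and use (17). ∎

The dependence on $d$ cannot be removed from Theorem 2. Take $d$ disjoint pairs of objects, and let $A$ consist of the $2^d$ sets with one object from each pair. Put $c=\varnothing$, $u_a=d$ and $\ell=k\to\infty$. Then $Q(0)\to(3/4)^d$. In any nested cover, a vertex $v$ has at most $2^{d-|F_v|}$ leaves below it, each bad with conditional probability at most $2^{|F_v|-d}$. So the minimum in (3) has no effect, and $\hat Q(0)\to1$.

The supersets of [5] are of two kinds. A *central slice* is the intersection of a layer with a Hamming ball centred in that layer. A *heap* consists of all classifiers that are prescribed outside a set of free objects and make a prescribed number of errors on it. If $A$ lies in one layer, the protective and prohibitive sets constructed in [5] are empty. The bound of [5] is then $\sum_iQ_\varepsilon(B_i)$ over the supersets $B_i$.

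**Theorem 7 (One level is not enough).** *Let $\ell=k$ and $\varepsilon=1/400$, and fix $d\geqslant1$. For all large $L$ divisible by $1600$ there is a set $A$ of VC dimension at most $d$, in the layer $|a|=L/2$, such that every cover of $A$ by central slices and heaps $B_i$ satisfies*
$$\sum_iQ_\varepsilon(B_i)\geqslant L^{d/8}Q_\varepsilon(A).$$

*Proof.* Put $N=\lfloor\sqrt L\rfloor$, and let $w$ be the least even integer with $w\geqslant400\ln N$. Fix $c$ with $|c|=L/2$. Choose $d$ groups of $N$ blocks, all disjoint, each block having $w$ objects in $c$ and $w$ outside it. A member of $A$ is obtained from $c$ by flipping one block in each group. Then $|A|=N^d$. A shattered set has at most one object from each group and no others, so the VC dimension is at most $d$.

The common threshold in (1) is $s=(1-\varepsilon)L/4$. Put $H_i=\mathsf P[n(c,X)=i]$ and $\kappa=2\ln\frac{1+\varepsilon}{1-\varepsilon}<0.0101$. The ratio $H_{i+1}/H_i=\big((L/2-i)/(i+1)\big)^2$ is at least $e^\kappa$ for $i<s$ and at most $e^\kappa$ for $i\geqslant s$.

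Given $n(c,X)=s+j$, a classifier overfits when $\xi(D_a)\geqslant wd+j$, where $|D_a|=2wd$. For $1\leqslant j\leqslant wd$, Lemma 5 compares $\xi$ on $D_a$ with independent variables of mean $(1-\varepsilon)/2$, up to a factor $2$. Hoeffding's inequality [18] gives

$$\frac{Q_\varepsilon(A)}{H_s}\leqslant\frac1{1-e^{-\kappa}}+\sum_{j=1}^{wd}e^{\kappa j}\min\big\{1,\,2N^de^{-j^2/(wd)}\big\}.$$

Put $j_1=d\sqrt{w\ln N}=(20+o(1))d\ln N$. Since $2j_1/(wd)>\kappa$, every term of the sum is at most $2e^{\kappa j_1}$. Thus $Q_\varepsilon(A)\leqslant H_sN^{0.21d}$ for large $L$.

We show that $\sum_iQ_\varepsilon(B_i)\geqslant2^{-d}N^{d/2}H_s$, which is enough. Each $B_i$ that meets $A$ contributes at least $H_s$. So we may assume that some $B=B_i$ contains more than $2^dN^{d/2}$ members of $A$. Two of them then differ in more than $d/2$ groups, and their distance exceeds $2wd$.

It follows that $B$ contains a heap with $wd$ free objects and $wd/2$ errors on them. If $B$ is a heap, take half of these objects from each set difference of the two classifiers. If $B$ is a central slice, its radius exceeds $wd$, so take half from the centre and half from its complement.

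Let $V$ be the set of free objects. For the members $b$ of this small heap, the events $\{n(b,X)=s,\ X\cap V=V\setminus b\}$ are disjoint. By Lemma 5 each has probability at least $\frac12H_s\big(\frac{1+\varepsilon}2\big)^{wd}$. There are at least $2^{wd}/(wd+1)$ of them. Hence
$$Q_\varepsilon(B)\geqslant\frac{H_s(1+\varepsilon)^{wd}}{2(wd+1)}\geqslant H_sN^{d/2}.\qquad∎$$

Theorem 2 also describes the typical behaviour of ERM on a set with many layers. Suppose that some $c\in A$ satisfies the margin condition

$$|a|-|c|\geqslant\gamma\rho(a,c)\quad\text{for all }a\in A. \tag{18}$$

Put $R=\lceil6d\lambda/\gamma^4\rceil$ and $\eta=e^{-d\sqrt\lambda}$. For each nonempty set $A^m=\{a\in A\colon|a|=m,\ \rho(a,c)\leqslant R\}$, take the cover from Theorem 2 with $u_a=|a\setminus c|$. Let $j_m$ be the largest $j$ with $\hat Q(j)>\eta$, and put $j^*=\max_mj_m$.

**Theorem 8.** *Assume Hypothesis 1, condition (18) and $\lambda\geqslant C$. Put $z=Cd\lambda^{3/4}(\ln2\lambda)^{1/4}$. With probability at least $1-(2R+3)\eta$, every empirical risk minimiser $a$ belongs to a set $A^m$ with $j_m\geqslant j^*-z$, and*
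$$j^*-z\leqslant n(c,X)-n(a,X)\leqslant j^*.$$

*Proof.* The variable $n(a,X)-n(c,X)$ is a difference of two hypergeometric counts, and its mean is at least $\gamma^2\rho(a,c)$. By Hoeffding's inequality it is nonpositive with probability at most $2e^{-\gamma^4\rho(a,c)/2}$. So, except with probability $\eta$, all minimisers lie within distance $R$ of $c$.

Put $Y_m=\max_{a\in A^m}\big(n(c,X)-n(a,X)\big)$. Theorems 1 and 2 give
$$\mathsf P[Y_m>j_m]\leqslant\eta,\qquad\mathsf P[Y_m\geqslant j_m]\geqslant\eta\,e^{-Cd\sqrt{\lambda\ln2\lambda}}.$$

We use Talagrand's inequality for a uniform permutation $\omega$ [19, Theorem 5.1]. For any nonempty set $\Omega$ of permutations, $\mathsf E\,e^{f(\omega)/16}\leqslant1/\mathsf P[\Omega]$. Here $f(\omega)$ is the squared Euclidean distance from zero to the convex hull of the vectors $([\omega(x)\neq\omega'(x)])_x$, $\omega'\in\Omega$.

Write $X=\{x\colon\omega(x)\leqslant\ell\}$ and $\Omega=\{Y_m\leqslant j_m-z\}$. If $a$ witnesses $Y_m\geqslant j_m$ at $\omega$, then every $\omega'\in\Omega$ differs from $\omega$ on at least $z$ objects of $D_a$. So $f(\omega)\geqslant z^2/R$, and
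$$\mathsf P[Y_m\geqslant j_m]\cdot\mathsf P[Y_m\leqslant j_m-z]\leqslant e^{-z^2/(16R)}.$$
The choice of $z$ makes the second factor at most $\eta$. There are at most $R+1$ layers. Thus, with the stated probability, $j_m-z\leqslant Y_m\leqslant j_m$ for all $m$, and every minimiser attains $\max_mY_m$. ∎

As $L/d\to\infty$, this probability tends to one and $z=o(d\lambda)$. So the nested covers give the coefficient of $d\ln(L/d)$ in the number of train errors that ERM saves relative to the best classifier.

The full scheme behind (6) is as follows. Split $A$ into balls by the procedure in the proof of Theorem 3. Inside each ball extract kernels level by level, as in Lemma 4. Evaluate (3) from the leaves upwards, and add the results by (5).

The results concern accuracy only: the constants are not optimised, and no claim is made about the cost of finding the kernels. Theorem 3 does not cover $\varepsilon\to0$, very unbalanced splits, or error rates outside $[\varepsilon,1-\varepsilon]$. For a set with several layers it estimates (1), which can exceed the probability of overfitting of ERM.

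## Abstract

Cover-based bounds on the probability of overfitting are applied recursively, and their accuracy is estimated for each individual set of classifiers. Suppose that $L$ objects are split at random into train and test samples of comparable sizes, the deviation $\varepsilon$ is fixed, and all error rates lie in $[\varepsilon,1-\varepsilon]$. For every set of VC dimension $d$, a nested cover then gives the probability that some classifier overfits up to a factor $(L/d)^{o(d)}$ as $L/d\to\infty$. The same accuracy holds for arbitrary $\varepsilon$ when the classifiers make $O(d\ln(L/d))$ errors. For each fixed $d$ there are sets on which every one-level cover by central slices and heaps loses a factor $L^{d/8}$.
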